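# How to Realize a Tree on Unlabeled Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $n$ independent uniform points in $\{\pm1\}^d$. A non-negative weighting of the coordinates, together with a distance threshold, turns these points into a graph. Quader and Russell showed that $d=O(n\log n)$ suffices to obtain a given labeled tree in this way, and that a typical labeled tree needs $d=\Omega(n)$. We ask what happens when only the *shape* of the tree is prescribed.

The required dimension becomes sublinear, and it has a sharp threshold. Some weighting produces a spanning tree once $d$ passes
$$(2-2\ln 2)\,\frac{n}{\ln\ln n}.$$
For a given tree $T$ of bounded degree, some weighting produces an isomorphic copy of $T$ once $d$ passes
$$\frac{(4-2\ln2)\,n+2\ln|\mathrm{Aut}(T)|}{\ln\ln n}.$$
Below these thresholds, with high probability no weighting works, even if negative weights are allowed. Both results come from one theorem on families of forests with polylogarithmic degrees and at least exponentially small density. We also show that this theorem fails without a degree restriction.

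## 1 Introduction

Ghadie, Japkowicz and Perkins [GJP15] searched for weights on genes under which the distances between cell types reproduce a known differentiation tree. To judge such a fit, one needs to know how easily pure noise achieves it.

**The labeled problem.** Quader and Russell [QR18] proposed the following null model. Each vertex $v\in V=[n]$ receives an independent uniform point $x_v\in\{\pm1\}^d$. A vector $w\ge0$ *realizes* a graph $G$ on $V$ if, for some $\theta$,
$$uv\in G\qquad\text{if and only if}\qquad \sum_i w_i\,(x_u(i)-x_v(i))^2<\theta. \tag{1}$$
They showed that a given tree can be realized with $d=O(n\log n)$, and that a uniformly random labeled tree needs $d\ge n/2$.

**Why drop the labels.** In that model we are told which point plays which vertex. An analyst may instead start from unannotated samples, reweight the features, and report that the samples form a path, a binary tree, or just some tree. The analyst then chooses the assignment of points to vertices as well as the weights. We have not found this version of the problem in the literature.

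**Problem 1.1 (Realizing a shape).** Let $\mathcal F$ be a set of forests on $V$ that is closed under relabeling. For which $d$ can some member of $\mathcal F$ be realized, with high probability?

We call $d^*$ a *sharp threshold* if, for every fixed $\varepsilon>0$, this probability tends to $1$ when $d\ge(1+\varepsilon)d^*$ and to $0$ when $d\le(1-\varepsilon)d^*$.

### 1.1 Our Contributions

Put $N=\binom n2$. If all members of $\mathcal F$ have $m$ edges, the *rarity* of $\mathcal F$ is
$$\Lambda=\ln\left(\binom Nm\Big/|\mathcal F|\right).$$

**Theorem 1.1 (see Theorems 3.6 and 4.7).** Fix $C$. Let $\mathcal F$ be a nonempty set of $m$-edge forests without isolated vertices, closed under relabeling. Suppose that all degrees are at most $(\ln n)^C$ and that $\Lambda\le Cn$. Then
$$d^*=\frac{2\Lambda}{\ln\ln n}$$
is a sharp threshold for Problem 1.1. It remains one if negative weights are allowed.

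For bounded degrees, the hypothesis $\Lambda=O(n)$ is automatic.

**Theorem 1.2 (see Corollary 4.8).** The following are sharp thresholds.

| Shape | $d^*\cdot\ln\ln n$ |
|---|---|
| some spanning tree, of any shape | $(2-2\ln2)\,n$ |
| a perfect matching | $2n$ |
| a spanning path | $(4-2\ln 2)\,n$ |
| a complete binary tree | $(4-\ln 2)\,n$ |
| a given $n$-vertex tree $T$ of bounded degree | $(4-2\ln2)\,n+2\ln\lvert\mathrm{Aut}(T)\rvert$ |

**Theorem 1.3 (see Proposition 4.9).** If $d=O(n/\ln\ln n)$, then with high probability no spanning tree with a vertex of degree at least $n/\ln n$ can be realized. Consequently, Theorem 1.1 is false without a degree restriction.

**An interpretation.** These realizations are exact: all $N$ constraints in (1) hold, although there are only $o(n)$ weights. A realized spanning tree is also the unique minimum spanning tree of the reweighted points. So noise can display a perfect tree with fewer features than samples. Our results are asymptotic, and they support no numerical conclusion at the sample size of [GJP15].

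### 1.2 Realizing a Shape

Here is the heuristic behind the formula. A unit vector $w$ with small entries, thresholded to give about $m$ edges, behaves like an Erdős–Rényi graph. It lands in $\mathcal F$ with probability about $e^{-\Lambda}$. Its edges lie about $\sqrt{2\ln n}$ standard deviations into a Gaussian tail, so moving $w$ by slightly more than $1/\sqrt{\ln n}$ replaces nearly all of them. The sphere therefore offers about $(\ln n)^{d/2}$ separate attempts. Equating this number with $e^\Lambda$ gives $d^*$.

In the proof, a second moment argument yields a success probability that is small but subexponential. A coupling then shows that typical points nearly realize a member of $\mathcal F$. A few spare coordinates repair the remaining errors.

### 1.3 Impossibility via Rounding

The converse must handle every weight vector. A few large weights can create real geometry, while much smaller weights break ties. Such graphs need not resemble Erdős–Rényi graphs, and a coarse net of the sphere does not capture them.

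We split the weights into a short head and a flat tail, and round the tail at its own scale. A log-concavity argument then leaves two cases. In the first, the head decides many edges and there are only $e^{o(n)}$ roundings, too few to produce a rare graph. In the second there are $(\ln n)^{d/2}e^{o(n)}$ roundings, and each pays the full Erdős–Rényi price for a forest.

### 1.4 Related Problems

**Exceptional rotations.** Apart from [QR18], the closest work is by Addario-Berry, Bhamidi, Bubeck, Devroye, Lugosi and Oliveira [ABB+15]. They attach an independent Gaussian vector to each *pair* of vertices and ask when some direction gives an atypical clique number, chromatic number or connectivity. They locate the dimension for disconnecting a supercritical graph at order $\log n/\log\log n$, within a factor of two. They also show that $O(n\sqrt{\log n})$ dimensions suffice for some direction to *contain* a given spanning tree. We borrow their use of the second moment method on a packing of directions. In our setting the pair vectors are dependent, there is no rotation invariance, and the graph must equal the tree.

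**Random geometry.** Liu, Mohanty, Schramm and Yang [LMSY22] show that a sparse spherical random geometric graph is close to Erdős–Rényi in total variation once the dimension is a large power of $\log n$. We need a comparison for exponentially unlikely events. The quantity $(\log n)^{d/2}$ also governs the number of facets of spherical random polytopes in comparable regimes [BO22].

**Geometric embeddings of trees.** Altschuler, Dodos, Tikhomirov and Tyros [ADTT25] study the opposite problem, in which the norm is given and the points are chosen.

### 1.5 Organization

Section 2 gives definitions and two Gaussian comparison lemmas. Section 3 proves realizability above the threshold, and Section 4 proves impossibility below it. The longer proofs are in the Appendix.

## 2 Definitions

Throughout, $n$ is large and
$$L=\ln n,\qquad \ell=\ln\ln n,\qquad \delta=e^{-\ell^2}.$$
Thus $1/\delta$ is $n^{o(1)}$ but exceeds every power of $L$. The letter $\nu$ denotes a positive quantity that is $O(L^{-k})$ for every fixed $k$. It may change from line to line. All error terms are uniform once the constants in the theorems are fixed.

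Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail. For $s\ge0$ we have $s\le\varphi(s)/Q(s)\le s+1$. Let $\mu$ be the uniform measure on the cube, and let $y$ denote a sample from it. We identify graphs with their edge sets.

Write $\odot$ for the coordinatewise product, and put $x_{uv}=x_u\odot x_v$. For a subset $A$ of the cube, let $G[A]=\{uv:x_{uv}\in A\}$. The sum in (1) equals $2\sum_iw_i-2\langle w,x_{uv}\rangle$. Hence the graphs realized by $w$ are the graphs $G[H]$ of halfspaces $H=\{y:\langle w,y\rangle>t\}$. As observed in [QR18], the vectors $(x_e)_{e\in T}$ are independent and uniform whenever $T$ is a forest.

**Definition 2.1 (Family).** A *family* is a nonempty set of forests on $V$ without isolated vertices, all with the same number $m$ of edges. Thus $n/2\le m\le n-1$. It is *symmetric* if it is closed under relabeling.

**Claim 2.1.** Every family has $\Lambda=\Omega(n)$. If $T'$ is uniform in a symmetric family with degrees at most $\Delta$, then every forest $F$ satisfies
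$$\Pr[F\subseteq T']\le(6\Delta/n)^{|F|}.$$
In particular, such a family has $\Lambda\le n\ln(17\Delta)$.

**Definition 2.2 (Aligned pair).** Let $a,a'$ be unit vectors whose entries have absolute value at most $2\delta^3$. A pair $uv$ is *$(a,a')$-aligned* if $|\langle a\odot x_u,a'\odot x_v\rangle|>\delta^2/2$.

By Hoeffding's inequality,
$$\Pr[uv\text{ is aligned}\mid x_u]\le2e^{-1/(32\delta^2)}\le e^{-1/\delta}. \tag{2}$$

**Definition 2.3 (Gaussian proxy).** A centered Gaussian vector $(g_j)_{j\in J}$ with unit variances is a *proxy* for vectors $(a_j)_{j\in J}$ if both of the following hold.

- It splits into independent blocks of size one or two, with correlation in $[0,1)$ inside each block of size two.
- For all $j,k$ we have $\|a_j\|_\infty\le\delta$ and $|\langle a_j,a_k\rangle-\mathbb Eg_jg_k|\le\delta$.

In the next two lemmas, $(g_j)$ is a proxy for $(a_j)$ and the $s_j$ are real numbers.

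**Lemma 2.2 (Joint tails).** If $|J|\le2L$, then
$$\Pr[\langle a_j,y\rangle>s_j\ \forall j]=(1\pm\nu)\Pr[g_j>s_j\ \forall j]\pm e^{-L^3}.$$

**Lemma 2.3 (Adding one point).** Let $J=J_+\sqcup J_-$, where no block meets both parts, $|J_+|\le3$ and $|J_-|\le2n$. Suppose that $s_j\ge1$ on $J_-$ and $\sum_{j\in J_-}Q(s_j)=O(1)$. Then
$$\Pr\big[\{j:\langle a_j,y\rangle>s_j\}=J_+\big]=(1\pm\nu)\Pr\big[\{j:g_j>s_j\}=J_+\big]\pm e^{-L^2}.$$

These three statements are proved in Appendix A.

## 3 Realizing a Shape

Fix $C,\varepsilon>0$ and a symmetric family $\mathcal F$ with degrees at most $\Delta\le L^C$. Until Lemma 3.5 we use only the first $D=\lceil(2+\varepsilon)\Lambda/\ell\rceil$ coordinates. By Claim 2.1, $D=\Omega(n/\ell)$.

### 3.1 Step One: A Subexponential Chance of Success

**Claim 3.1 (Many directions).** There is a set $W\subset\mathbb R^D$ of unit vectors with entries in $[0,2/\sqrt D]$ and mutual distances at least $r=\ell/\sqrt L$, such that $\ln|W|\ge(1-o(1))D\ell/2$.

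*Proof.* The box $D^{-1/2}[1,2]^D$ has volume $D^{-D/2}$, and its points have norm in $[1,2]$. Let $W$ be a maximal $r$-separated subset of its radial projection to the sphere. The balls of radius $3r$ around $sw$, for $w\in W$ and $s\in(1+r\mathbb Z)\cap[1,2]$, cover the box. Each has volume at most $(13r)^DD^{-D/2}$. Hence $|W|\ge(r/2)(13r)^{-D}$. ∎

Put $p=m/N\in[1/n,2/n]$ and define $t$ by $Q(t)=p$. Then $t\sim\sqrt{2L}$, and $p_1:=Q(t+1/L)=(1-o(1))p$.

For $w\in W$ and $T\in\mathcal F$, let $\mathcal A(w,T)$ be the event that no pair is $(w,w)$-aligned and
$$\langle w,x_e\rangle>t+1/L\quad(e\in T),\qquad\langle w,x_e\rangle\le t\quad(e\notin T). \tag{3}$$
Put $\pi=p_1^me^{-m}$ and $q=e^{-\ell^2/8}$. The next lemma is proved in Appendix B.

**Lemma 3.2 (Two moments).** For distinct $w,w'\in W$ and all $T,T'\in\mathcal F$,
$$\Pr[\mathcal A(w,T)]\ge e^{-\nu n}\pi,\qquad \Pr[\mathcal A(w,T)\cap\mathcal A(w',T')]\le e^{\nu n}\pi^2(q/p_1)^{|T\cap T'|}.$$

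Let $Z$ count the pairs $(w,T)$ for which $\mathcal A(w,T)$ holds.

**Proposition 3.3.** $\Pr[Z>0]\ge e^{-\nu n}$.

*Proof.* Stirling's formula gives $\binom Nm=p^{-m}e^{m+o(n)}$, so $|\mathcal F|\pi=e^{-\Lambda+o(n)}$. Therefore
$$\mathbb EZ\ge e^{-\nu n}|W||\mathcal F|\pi\ge e^{(\varepsilon/2-o(1))\Lambda}\ge1.$$
For fixed $T$ and uniform $T'\in\mathcal F$, Claim 2.1 gives
$$\mathbb E\,(q/p_1)^{|T\cap T'|}\le\sum_{F\subseteq T}(q/p_1)^{|F|}\Pr[F\subseteq T']\le(1+O(\Delta q))^m\le e^{\nu n}.$$
For a fixed $w$, the events $\mathcal A(w,T)$ are disjoint. Thus $\mathbb EZ^2\le\mathbb EZ+e^{\nu n}(\mathbb EZ)^2$. Now use $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### 3.2 Step Two: Coupling and Repair

Amplifying a weak second moment bound by concentration is an idea of Frieze [Fri90]. Here it is not enough to know that a few points must be changed, since those points could be strongly correlated with the successful $w$. Marton's sequential coupling [Mar86] gives the control we need.

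**Lemma 3.4 (Near-realization).** With high probability there are $w\in W$, $T\in\mathcal F$ and a vector $c=(c_e)$ indexed by pairs, with $\|c\|_2^2\le\nu n$, such that $\langle w,x_e\rangle+c_e$ is at least $t+1/L$ on $T$ and at most $t$ off $T$.

*Proof.* Sample $x'=(x'_1,\dots,x'_n)$ conditioned on $Z>0$. Choose, as a function of $x'$, a pair $(w,T)$ for which $\mathcal A(w,T)$ holds. Let $\mu_v$ be the law of $x'_v$ given $x'_1,\dots,x'_{v-1}$, and let $\tau_v$ be its total variation distance from $\mu$. The chain rule for relative entropy and Pinsker's inequality give
$$2\sum_v\mathbb E\tau_v^2\le-\ln\Pr[Z>0]\le\nu n.$$

Given $x'$, treat the vertices independently. Keep $x_v=x_v'$ with probability $\min\{1,\mu(x_v')/\mu_v(x_v')\}$. Otherwise put $v$ in a set $B$ and draw $x_v$ from $(\mu-\mu_v)_+/\tau_v$. Given all $x_u,x_u'$ with $u<v$, the point $x_v$ is uniform and $v\in B$ has probability $\tau_v$. So $x_1,\dots,x_n$ are independent and uniform.

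By the Cauchy–Schwarz and Markov inequalities, $|B|\le\nu n$ with high probability. Also, with probability at least $1-1/n$, every $v\in B$ has $\tau_v\ge n^{-2}$. Condition on such $x'$ and $B$. The redrawn points are then independent, each with density at most $n^2$ relative to $\mu$.

Add the redrawn points to the kept ones, one at a time. Suppose that no pair present so far is $(w,w)$-aligned. For a *uniform* new point $x_v$, consider three bad events.

- It is aligned with a present point. This has probability at most $ne^{-1/\delta}$, by (2).
- Some present $u$ has $|\langle w,x_{uv}\rangle|>L$. This has probability at most $2ne^{-L^2/2}$.
- At least $k=\lceil L\rceil$ present $u$ have $\langle w,x_{uv}\rangle>t$. This has probability at most $\binom nk(2p^k+e^{-L^3})$, by Lemma 2.2.

Each bound is $n^{-\omega(1)}$. Even after paying $n^2$ for the density and $n$ for a union bound, with high probability no bad event occurs. Then at most $(\Delta+k)|B|$ pairs violate (3), each by at most $2L$. Let $c$ record the necessary corrections. ∎

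The repair is a real-valued version of the census strategy of [QR18].

**Lemma 3.5 (Repair).** Fix $c$ with $\|c\|_2^2\le n/L^{10}$, and take $D'\ge n/L$ fresh coordinates. With high probability there are weights $w'\ge0$ on them such that $|\langle w',x_e\rangle-c_e|\le1/(3L)$ for every pair $e$.

*Proof.* Let $R_i=\sum_ec_ex_e(i)$, so that $\mathbb E\,R_ix_e(i)=c_e$. Let $\bar R_i$ be $R_i$ clipped to $[-M,M]$, where $M=\sqrt n/L^3$. Set
$$w_i'=(M+\bar R_i)/D'\in[0,2M/D'].$$
A quadratic polynomial in independent signs satisfies $\|R\|_k\le(k-1)\|R\|_2$ for $k\ge2$ [OD14, Theorem 9.21]. Taking $k=L$ gives $\mathbb E|R_i-\bar R_i|\le ML^{-L}$. So $\mathbb E\langle w',x_e\rangle=c_e+o(1/L)$. By Hoeffding's inequality, a deviation of $1/(4L)$ from this mean has probability at most $2e^{-L^3/128}$. Take a union bound over pairs. ∎

### 3.3 Main Theorem

**Theorem 3.6 (Realizing a shape).** Fix $C,\varepsilon>0$. Let $\mathcal F$ be a symmetric family with degrees at most $L^C$, and let $d\ge(1+\varepsilon)2\Lambda/\ell$. With high probability, some member of $\mathcal F$ is realized by non-negative weights.

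*Proof.* Apply Lemma 3.4 to the first $D$ coordinates. At least $\varepsilon\Lambda/\ell-1\ge n/L$ coordinates remain, and they are independent of $c$. Apply Lemma 3.5 to them. Under the combined weights, the inner product with $x_e$ is at least $t+2/(3L)$ on $T$ and at most $t+1/(3L)$ off $T$. ∎

## 4 Impossibility Below the Threshold

In this section the weights are arbitrary reals and $n/L\le d\le Cn/\ell$. Fix a constant $\lambda\ge200$ with $\lambda/2-\ln(1+\lambda)>C$. Statements 4.1–4.6 are proved in Appendix C.

### 4.1 Step One: Heads and Tails

Our first lemma disposes of any collection of $e^{o(n)}$ subsets of the cube.

**Lemma 4.1 (A fixed set).** For each $A\subseteq\{\pm1\}^d$, the following hold with probability $1-e^{-\Omega(n)}$.

1. If $\mu(A)\le2\lambda/n$, then $G[A]$ has $\Omega(n)$ isolated vertices.
2. If $\mu(A)\ge100/n$, then $G[A]$ has at least $n/3$ vertices of degree at least $10$.

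**Definition 4.1 (Split halfspace).** Let $h=\lceil\delta^{-7}\rceil$. A *head* is an affine function $\vartheta$ of a specified set $I$ of at most $h$ coordinates. A *split halfspace* has the form $\{y:\langle a,y\rangle>\vartheta(y)\}$, where $a$ is a unit vector that vanishes on $I$ and satisfies $\|a\|_\infty\le\delta^3$. Its *density* is $p(\vartheta)=\mathbb E\,Q(\vartheta(y))$.

The next lemma is a version of Servedio's critical index argument [Ser07].

**Lemma 4.2.** Every halfspace $H$ is either split, or satisfies $H^-\subseteq H\subseteq H^+$ for halfspaces $H^\pm$ that depend on at most $h$ coordinates and have $\mu(H^+\setminus H^-)\le1/n$.

Call two heads on the same $I$ equivalent if they satisfy the same inequalities $\vartheta(y)\le s$, over all $y$ and all $s\in n^{-2}\mathbb Z\cap[-n,n]$. At each point, equivalent heads differ by at most $n^{-2}$, or are both above $n$, or are both at most $-n$. So their densities differ by at most $n^{-2}$.

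For each $I$, the classes are cut out by at most $3n^32^h$ hyperplanes in a space of dimension at most $h+1$. The total number of classes is therefore at most
$$(d+1)^h(3n^32^h+1)^{h+1}\le e^{h^3},\qquad\text{where } h^3=n^{o(1)}. \tag{4}$$
This also bounds the number of halfspaces that depend on at most $h$ coordinates.

Choose one *representative* per class, and keep those of density at most $(\lambda+1)/n$. A representative is *soft* if $\mu(\vartheta\le\ell^2)\le1/(n\ell)$, and *stiff* otherwise. Its scales are
$$S=\begin{cases}5\sqrt L&\text{if soft,}\\ \ell^5&\text{if stiff,}\end{cases}\qquad\eta=\frac1{S\ell},\qquad\zeta=\frac1{S\ell^2}.$$

**Claim 4.3 (Values above $S$ are irrelevant).** Every representative satisfies
$$\mathbb E\big[e^{-S\vartheta(y)/9}\,\mathbf 1\{\vartheta(y)>S\}\big]\le1/(n\ell).$$

### 4.2 Step Two: Rounding

**Definition 4.2 (Sketch).** A *sketch* is a function $z(y)=\langle b,y\rangle-\vartheta(y)$, where $\vartheta$ is a representative and $b\in\zeta d^{-1/2}\mathbb Z^d$ vanishes on $I$, with $\|b\|_\infty\le\frac32\delta^3$ and $|\|b\|_2^2-1|\le2\zeta^2$. It inherits its density and its type from $\vartheta$. Put $\hat b=b/\|b\|_2$.

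Comparing volumes shows that each representative admits at most $(13/\zeta)^d$ vectors $b$. Since $d\ln\ell=o(n)$, there are at most
$$e^{o(n)}\text{ stiff sketches}\qquad\text{and}\qquad e^{d\ell/2+o(n)}\text{ soft sketches.} \tag{5}$$

We bracket the step function $\mathbf 1\{s>0\}$ between
$$\phi_-(s)=(1-e^{-s/\eta})_+\qquad\text{and}\qquad\phi_+(s)=\min\{1,e^{s/\eta}\}.$$
Their difference is $\chi(s)=e^{-|s|/\eta}$.

**Claim 4.4.** Every sketch has $\mathbb E\,\phi_\pm(z(y))=p(\vartheta)+O(1/(n\ell))$. Hence $\mu(z>0)=p(\vartheta)+O(1/(n\ell))$ and $\mathbb E\,\chi(z(y))=O(1/(n\ell))$.

**Definition 4.3 (Certificate).** Put $\gamma=(\ln\ell)^{-1/2}$. A sketch $z$ *certifies* a forest $T$ if there is a set $B$ of at most $10\gamma n$ vertices such that:

- (a) every vertex outside $B$ has the same neighbors in $T$ and in $G[z>0]$;
- (b) no pair disjoint from $B$ is $(\hat b,\hat b)$-aligned;
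- (c) $\prod_{e\in T}\phi_+(z(x_e))\ge e^{-6n/\ell}$.

Condition (c) keeps track of the edges that rounding destroys. Simply discarding them would cost a factor of $n$ each in the union bound.

**Lemma 4.5 (Rounding).** With high probability, whenever a forest $T$ is the graph of a split halfspace of density $p\le\lambda/n$, some sketch of density $p\pm n^{-2}$ certifies $T$.

### 4.3 Step Three: The Price of a Forest

**Lemma 4.6.** There is an event $\mathcal G$ of probability $1-o(1)$ with the following property. For each soft sketch $z$ there is a positive $p'=p(\vartheta)+o(1/n)$ such that every forest $T$ satisfies
$$\Pr[\mathcal G\text{ holds and }z\text{ certifies }T]\le(p')^{|T|}e^{-Np'+o(n)}.$$

### 4.4 Main Theorem

**Theorem 4.7 (Impossibility).** Fix $C$ and let $d\le Cn/\ell$. For any family $\mathcal F$, the probability that real weights realize some member of $\mathcal F$ is at most
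$$o(1)+\exp\big(d\ell/2-\Lambda+o(n)\big).$$

*Proof.* Adding coordinates only helps, and raising $d$ to $\lceil n/L\rceil$ changes the exponent by $o(n)$. So assume $d\ge n/L$.

By (4) and (5), with high probability Lemma 4.1 holds for all halfspaces on at most $h$ coordinates and for all sets $\{z>0\}$ with $z$ stiff. Assume this, together with $\mathcal G$ and the conclusion of Lemma 4.5. Suppose $G[H]$ is a forest without isolated vertices.

*The halfspace $H$ is split.* Otherwise take $H^\pm$ from Lemma 4.2. If $\mu(H^-)\ge100/n$, then $G[H]$ has more than $n$ edges. If not, then $\mu(H^+)\le101/n$ and $G[H]$ has an isolated vertex.

*Its density is below $\lambda/n$, outside an event of probability $o(1)$.* Otherwise add a non-negative constant to the head to make the density exactly $\lambda/n$. This only deletes edges, so the graph remains a forest. Some sketch of density $(\lambda+o(1))/n$ certifies it.

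That sketch cannot be stiff: by Claim 4.4, Lemma 4.1 and (a), the forest would have $n/3-o(n)$ vertices of degree at least $10$. For soft sketches, note that $\sum_T(p')^{|T|}\le(1+np')^n$ over all forests, because a forest is specified by giving each vertex at most one parent. By (5) and Lemma 4.6, this case has probability at most
$$\exp\big(n(C/2+\ln(1+\lambda)-\lambda/2+o(1))\big)=o(1).$$

*The remaining case.* Now some sketch certifies $G[H]$ itself. It cannot be stiff, since Claim 4.4, Lemma 4.1 and (a) would give an isolated vertex. For every $p'>0$,
$$(p')^me^{-Np'}\le(m/N)^me^{-m}\le\binom Nm^{-1}.$$
Summing Lemma 4.6 over the soft sketches and over $T\in\mathcal F$ gives the stated bound. ∎

Since $\Lambda=\Omega(n)$, Theorems 3.6 and 4.7 prove Theorem 1.1.

**Corollary 4.8.** The thresholds listed in Theorem 1.2 are sharp.

*Proof.* We have $\ln\binom N{n-1}=n\ln n+(1-\ln2)n+o(n)$. By Cayley's formula, the family of all trees has $\Lambda=(1-\ln2+o(1))n$. Theorem 4.7 applies to it directly. In a uniform tree each degree is $1+\mathrm{Bin}(n-2,1/n)$, so almost all trees have degrees at most $L$. Apply Theorem 3.6 to that subfamily.

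A tree $T$ has $n!/|\mathrm{Aut}(T)|$ labeled copies, which gives $\Lambda=(2-\ln2)n+\ln|\mathrm{Aut}(T)|+o(n)$. A path has two automorphisms, and a complete binary tree has $2^{(n-1)/2}$. The $(n-1)!!$ perfect matchings give $\Lambda=n+o(n)$. Theorem 1.1 applies to these families by Claim 2.1. ∎

**Proposition 4.9 (Hubs).** If $d\le Cn/\ell$, then with high probability no spanning tree with a vertex of degree at least $k=\lceil n/L\rceil$ is realized by real weights.

*Proof.* Assume again that $d\ge n/L$. By the proof of Theorem 4.7, we need only consider split halfspaces of density below $\lambda/n$.

A random $k\times d$ sign matrix has operator norm $O(\sqrt k+\sqrt d+s)$ with probability at least $1-2e^{-s^2}$ [Ver18, Theorem 4.4.5]. Take $s^2=n/\ell$ and a union bound. With high probability, every $k$-set $U$, vertex $v\notin U$ and unit vector $a$ satisfy
$$\sum_{u\in U}\langle a,x_{uv}\rangle^2=O(n/\ell).$$

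If $U$ consists of neighbors of $v$, then at least half of its members have $\vartheta(x_{uv})<\langle a,x_{uv}\rangle\le s_1$, where $s_1=O(\sqrt{L/\ell})$. The halfspace $A=\{\vartheta\le s_1\}$ depends on at most $h$ coordinates, and $\mu(A)\le p(\vartheta)/Q(s_1)\le n^{-1/2}$. For fixed $v$ and fixed such $A$, the degree of $v$ in $G[A]$ is binomial and reaches $k/2$ with probability at most $e^{-k}$. A union bound using (4) finishes the proof. ∎

For example, attach $k$ leaves to one end of a path on $n-k$ vertices. This tree has $k!$ automorphisms, so its copies have $\Lambda=(3-\ln2+o(1))n$. Yet with high probability none is realized when $d=O(n/\ell)$. This proves Theorem 1.3.

## 5 Conclusions

For the families in Theorem 1.1, each random coordinate buys $\frac12\ln\ln n$ units of rarity. To first order, the structure of a bounded-degree tree matters only through the number of its automorphisms.

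**Future work.** Our proof searches exponentially many directions. We do not know whether a polynomial-time algorithm can find a tree-realizing weighting when $d=o(n)$. It is also open how far the degree bound in Theorem 1.1 can be raised. Finally, one could ask only that the minimum spanning tree have a given shape. Our upper bound applies to that problem, but our lower bound does not.

## A Omitted Proofs for the Basic Tools

**Proof of Claim 2.1.** Draw $m$ pairs independently and uniformly. They are distinct with probability $\Omega(1)$. The number of isolated vertices has mean $n(1-2/n)^m=\Omega(n)$, and one draw changes it by at most $2$. By McDiarmid's inequality, only an $e^{-\Omega(n)}$ fraction of $m$-edge graphs have no isolated vertex.

By symmetry, we may apply a uniform permutation to $F$. First expose the image of one root from each of its $j\le n/2$ nontrivial components. Then expose the other $|F|$ vertices of those components, parents first. Each has at most $\Delta$ acceptable images. So the probability is at most
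$$\frac{\Delta^{|F|}}{(n-j)(n-j-1)\cdots(n-j-|F|+1)}\le\Big(\frac{3\Delta}{n-j}\Big)^{|F|}\le\Big(\frac{6\Delta}n\Big)^{|F|}.$$
Taking $F\in\mathcal F$ bounds $1/|\mathcal F|$, which gives the last assertion. ∎

**Proof of Lemma 2.2.** We use Lindeberg's replacement method with multiplicative errors. Put $k=|J|$, $\beta=\delta^{-1/4}$ and $\alpha=\delta^{1/8}$. For real $c_j$, define
$$\Phi(\xi)=\prod_j\big(1+e^{-\beta(\xi_j-c_j)}\big)^{-1}.$$
Every partial derivative of order $i\le3$ has absolute value at most $\beta^i\Phi$.

Replace the coordinates of $y$ by standard Gaussians, one at a time. Let $\psi(s)$ be the expectation of $\Phi((\langle a_j,y\rangle)_j)$ at step $i$, with $y_i$ fixed to $s$. Put $\beta_i=\beta\sum_j|a_j(i)|\le1$. Then $|\psi'|\le\beta_i\psi$ and $|\psi'''|\le\beta_i^3\psi$. In particular, $e^{-|s|}\le\psi(s)/\psi(0)\le e^{|s|}$. By Taylor's theorem, step $i$ changes the expectation by a factor $1+O(\beta_i^3)$. Since $\sum_i\beta_i^3\le2k^3\beta^3\delta\le\nu$, the total factor is $1\pm\nu$.

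Next interpolate linearly between the covariance $(\langle a_j,a_{j'}\rangle)$ and that of $g$. By Gaussian integration by parts, the derivative of $\mathbb E\Phi$ is at most $k^2\delta\beta^2\,\mathbb E\Phi$ in absolute value. This costs another factor $1\pm\nu$.

We also have
$$(1-ke^{-\alpha\beta})\,\mathbf 1\{\xi_j>c_j+\alpha\ \forall j\}\le\Phi(\xi)\le\mathbf 1\{\xi_j>c_j-\alpha\ \forall j\}+e^{-\alpha\beta}.$$
Take $c_j=s_j\pm\alpha$. Up to a factor $1\pm\nu$ and an additive $O(e^{-\alpha\beta})$, the desired probability lies between the Gaussian probabilities with thresholds $s_j\pm2\alpha$.

Finally, on the set where all $|\xi_j|\le L^2$, shifting every coordinate by $2\alpha$ changes the density of $g$ by a factor $e^{O(\alpha L^3)}=1\pm\nu$. Indeed, within a block the shift affects only the sum of the coordinates, whose variance is at least $1$. The complement of that set has probability at most $2ke^{-L^4/2}$. ∎

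**Proof of Lemma 2.3.** Let $P_+=\Pr[g_j>s_j\ \forall j\in J_+]$, and let $Y$ count the $j\in J_-$ with $g_j>s_j$. Independence of the blocks gives $\mathbb E\,4^Y=O(1)$, so $\mathbb E\binom Yk=O(3^{-k})$. Since $2Q(1)<1/2$, it also gives $\Pr[Y=0]=\Omega(1)$.

Expand both probabilities by inclusion–exclusion over $J_-$. The $k$th Gaussian sum is $P_+\mathbb E\binom Yk$. For $k\le\lceil L\rceil+1$, Lemma 2.2 shows that the $k$th sum on the cube equals it up to a factor $1\pm\nu$ and an additive $(2n)^ke^{-L^3}$. By the Bonferroni inequalities, the two probabilities differ by at most $O(\nu+3^{-L})P_++e^{-L^2}$. The Gaussian probability is $P_+\Pr[Y=0]=\Omega(P_+)$. ∎

## B Omitted Proofs for Realizing a Shape

**Proof of Lemma 3.2.** Note that $\langle w,x_{uv}\rangle=\langle w\odot x_u,x_v\rangle$ and $\|w\|_\infty\le\delta^3$.

*First moment.* Expose the points in an order in which each vertex has at most one earlier neighbor in $T$. Suppose no earlier pair is aligned. Then independent Gaussians are a proxy for the earlier vectors $w\odot x_u$. By Lemma 2.3 and (2), a vertex with $i\le1$ earlier neighbors and $j$ earlier non-neighbors meets its requirements with probability at least $(1-\nu)p_1^i(1-p)^j$. Multiply these bounds and use $(1-p)^{N-m}=e^{-m+O(1)}$.

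*Second moment.* Put $\rho=\langle w,w'\rangle\in[0,1-r^2/2]$. For standard Gaussians $g,g'$ with correlation $\rho$ and for $s\ge t$,
$$\Pr[g>s,\,g'>s]\le Q\big(s\sqrt{2/(1+\rho)}\big)\le Q(s)\,e^{-s^2r^2/8}\le q\,Q(s). \tag{6}$$

Every sub-multigraph of $T+T'$ has average degree below $4$. So we can order the vertices so that each has at most three edges to earlier ones, counted with multiplicity. Call a vertex *bad* if it is aligned with an earlier vertex for $(w,w)$, $(w,w')$ or $(w',w')$. Fix a set $B$. We bound the probability that both events hold and $B$ is the set of bad vertices.

A vertex of $B$ contributes a conditional probability of at most $3ne^{-1/\delta}$. For $v\notin B$, apply Lemma 2.3 with one block for each earlier $u\notin B$, as follows. The last column uses (6).

| Pair $uv$ | Vectors in the block | Part | Gaussian probability at most |
|---|---|---|---|
| in both forests | $w\odot x_u,\ w'\odot x_u$ | $J_+$ | $qp_1$ |
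| in exactly one | the vector for that forest | $J_+$ | $p_1$ |
| in neither | $w\odot x_u,\ w'\odot x_u$ | $J_-$ | $e^{-(2-q)p}$ |

Thus $v$ contributes at most $1+\nu$ times the product of these bounds. The additive error is absorbed because that product is $\Omega(n^{-3})$.

The product of the tabulated bounds over *all* pairs is at most $e^{\nu n}\pi^2(q/p_1)^{|T\cap T'|}$. Omitting the pairs at one vertex of $B$ increases it by a factor of at most $e^4n^{4\Delta}$. Summing over $B$ therefore costs a factor of at most
$$\big(1+3e^4n^{4\Delta+1}e^{-1/\delta}\big)^n\le2.\qquad∎$$

## C Omitted Proofs for Impossibility

**Proof of Lemma 4.1.** In part 2, shrink $A$ so that $100/n\le\mu(A)\le101/n$. Split $V=V_1\sqcup V_2$ into parts of linear size. Given the points of $V_1$, let $\psi$ be the probability that a new point has at least $k$ neighbors among them. Changing one point changes $\psi$ by at most $\mu(A)=O(1/n)$.

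Apply McDiarmid's inequality to $V_1$ and then Hoeffding's to $V_2$. With probability $1-e^{-\Omega(n)}$, the fraction of $V_2$ with at least $k$ neighbors in $V_1$ is within any fixed tolerance of $\Pr[\mathrm{Bin}(|V_1|,\mu(A))\ge k]$. Two halves and $k=10$ give part 2.

For part 1, take $k=1$ and $|V_2|=\lfloor\alpha n\rfloor$, where $\alpha=e^{-2\lambda}/(32\lambda)$. At least $e^{-2\lambda}|V_2|/2$ vertices of $V_2$ have no neighbor in $V_1$. The number with an earlier neighbor in $V_2$ is dominated by $\mathrm{Bin}(|V_2|,2\lambda\alpha)$, and so is the number with a later one. With probability $1-e^{-\Omega(n)}$, these two numbers total at most $8\lambda\alpha|V_2|=e^{-2\lambda}|V_2|/4$. ∎

**Proof of Lemma 4.2.** Let $H=\{\langle w,y\rangle>t\}$ with $|w_1|\ge|w_2|\ge\cdots$, and put $\sigma_j^2=\sum_{i\ge j}w_i^2$. If $w_{h+1}=0$, take $H^\pm=H$. Otherwise, if $|w_j|\le\delta^3\sigma_j$ for some $j\le h+1$, then dividing by $\sigma_j$ shows that $H$ is split.

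In the remaining case, $\sigma_{j+1}^2\le(1-\delta^6)\sigma_j^2$ for all $j\le h$. Put $g=\lceil6L\delta^{-6}\rceil$. Whenever $j+g\le h+1$,
$$\sum_{i\ge j+g}|w_i|\le\sqrt d\,\sigma_{j+g}\le\sqrt d\,n^{-3}\delta^{-3}|w_j|<|w_j|/3.$$
Let $s=\sum_{i>h}|w_i|$ and $H^\pm=\{\sum_{i\le h}w_iy_i>t\mp s\}$. Put $k=\lceil\log_2n\rceil$, so that $kg\le h$. By the display, the $2^k$ signed sums of $w_1,w_{1+g},\dots,w_{1+(k-1)g}$ are more than $2s$ apart. So, given the other coordinates, at most one choice of these $k$ signs lies in $H^+\setminus H^-$. ∎

**Proof of Claim 4.3.** In the soft case, $e^{-S^2/9}\le n^{-2}$. In the stiff case, put $F(s)=\mu(\vartheta\le s)$ and $s_0=\ell^2$. We first show that
$$F(s+1)F(s_0)\le(2h+1)\,F(s)F(s_0+2)\qquad\text{for }s\ge s_0. \tag{7}$$
We adapt the swapping proof of Keller and Klein [KK19, Lemma 1.13] so as to allow coefficients of any size.

After flipping signs, view points as subsets of $I$, so that $\vartheta(X)$ is a constant plus a sum of non-negative weights over $X$. We map each pair $(X,Y)$ with $\vartheta(X)\le s+1$ and $\vartheta(Y)\le s_0$ to a pair with values at most $s$ and $s_0+2$.

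- If $\vartheta(X)\le s$, keep the pair.
- Otherwise, if $X$ has an element of weight at least $1$, delete one such element. This map is at most $h$-to-one.
- Otherwise, swap the coordinates of $X$ and $Y$ in order, and stop as soon as the first set has value at most $s$. Each downward step is smaller than $1$, so that value exceeds $s-1$. The sum of the two values is unchanged, so the second is below $s_0+2$. The stopping index determines the inverse, so this map is also at most $h$-to-one.

This proves (7).

Now $F(s_0)>1/(n\ell)$, while $F(s_0+2)\le p(\vartheta)/Q(s_0+2)\le e^{\ell^4/2+O(\ell^2)}/n$. So (7) gives $F(s+1)\le e^{\ell^4}F(s)$, and hence $F(s)\le e^{\ell^4s}/n$ for $s\ge s_0$. Since $S=\ell^5$, the expectation in the claim is at most
$$\sum_{k\in\mathbb Z,\ k>S}F(k)e^{-S(k-1)/9}\le\frac1n\sum_{k>S}e^{-Sk/10}\le\frac1{n\ell}.\qquad∎$$

**Proof of Claim 4.4.** Both $\phi_\pm$ are mixtures of step functions, and $\langle b,y\rangle$ is independent of $\vartheta(y)$. By Lemma 2.2 we may replace $\langle b,y\rangle$ by an independent Gaussian $g$ of variance $\|b\|_2^2$, at the cost of a factor $1\pm\nu$ and an additive $e^{-L^3}$. Condition on $\vartheta(y)=s$.

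Suppose $s\le S$. Since $\|b\|_2^2=1+O(\zeta^2)$ and $S\zeta=\ell^{-2}$,
$$\Pr[g>s]=(1+O(\ell^{-4}))\,Q(s). \tag{8}$$
For $0\le s\le S$, the density of $g$ at $s+\xi$ is $O(\varphi(s)e^{2S|\xi|})$. Hence $\mathbb E\chi(g-s)=O(\eta\varphi(s))=O(Q(s)/\ell)$. For $s<0$ the same final bound holds, because the density is bounded and $Q(s)\ge1/2$. So $\mathbb E\phi_\pm(g-s)=(1+O(1/\ell))Q(s)$.

Suppose $s>S$. Then $\mathbb E\phi_\pm(g-s)\le\Pr[g>s/2]+e^{-s/(2\eta)}\le2e^{-Ss/9}$, and also $Q(s)\le e^{-Ss/9}$.

Average over $s$ and apply Claim 4.3. ∎

**Proof of Lemma 4.5.** Put $\Psi_v(z)=\sum_{u\ne v}\chi(z(x_{uv}))$, and call $v$ *crowded* for $z$ if $\Psi_v(z)>\ell^{-1/2}$.

*Two uniform properties.* Fix a sketch. Given the earlier points, the part of $\Psi_v$ with $u<v$ has mean $O(1/\ell)$, by Claim 4.4. So it exceeds $\ell^{-1/2}/2$ with conditional probability $O(\ell^{-1/2})$. The same holds for the other part in the reverse order. Hence more than $\gamma n$ vertices are crowded with probability at most
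$$2\cdot2^n\,O(\ell^{-1/2})^{\gamma n/2}=e^{-\omega(n)}.$$
Similarly, by (2), more than $n/L$ vertices are $(\hat b,\hat b)$-aligned with an earlier vertex with probability at most $2^n(ne^{-1/\delta})^{n/L}=e^{-\omega(n)}$. There are $e^{O(n)}$ sketches, so with high probability neither event occurs for any of them. Fix such a point set.

*The rounding.* Let $T$ be the graph of a split halfspace with tail $a$, and let $\vartheta$ be the representative of its head. Put $z^0(y)=\langle a,y\rangle-\vartheta(y)$. Since $|\langle a,y\rangle|<n$, we have $z^0(x_e)\ge-n^{-2}$ on $T$ and $z^0(x_e)\le n^{-2}$ off $T$.

We use randomized rounding, as in [AK17]. Round each coordinate of $a$ independently and without bias to an adjacent multiple of $\zeta/\sqrt d$. Call the result $b=a+\xi$, and put $z=z^0+\langle\xi,\cdot\rangle$. All probabilities below refer to $\xi$. Since $\|\xi\|_2\le\zeta$ and $\mathbb E\langle a,\xi\rangle^2\le\zeta^2/d$, the function $z$ is a sketch with probability $1-o(1)$. For each pair $e$ and each real $s$,
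$$\mathbb E|\langle\xi,x_e\rangle|\le\zeta=\eta/\ell,\qquad\mathbb E\,e^{s\langle\xi,x_e\rangle}\le e^{s^2\zeta^2/8}. \tag{9}$$

Let $U=\{v:\Psi_v(z^0)>2\ell^{-1/2}\}$. We have $\chi(z(x_e))\ge\chi(z^0(x_e))(1-|\langle\xi,x_e\rangle|/\eta)$. By (9) and Markov's inequality, each $v\in U$ is crowded for $z$ with probability at least $1-2/\ell$. So for some sketch at least half of $U$ is crowded, which forces $|U|\le2\gamma n$.

The graphs $T$ and $G[z>0]$ can differ at $e$ only if $|\langle\xi,x_e\rangle|\ge|z^0(x_e)|-n^{-2}$. By (9) with $s=\pm1/\eta$, this has probability at most $3\chi(z^0(x_e))$. So the expected number of vertices whose neighborhood changes is at most $|U|+6n\ell^{-1/2}\le3\gamma n$. Also by (9),
$$\mathbb E\Big[-\sum_{e\in T}\ln\phi_+(z(x_e))\Big]\le2n/\ell.$$

By Markov's inequality, some outcome is a sketch that changes at most $9\gamma n$ neighborhoods and satisfies (c). Let $B$ consist of those vertices and of the vertices aligned with an earlier one. ∎

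**Proof of Lemma 4.6.** For a soft representative, put
$$K(y)=Q(\vartheta(y))\,\mathbf 1\{\ell^2<\vartheta(y)\le S\}.$$
Then $K\le\kappa:=e^{-\ell^4/2}$. Softness and Claim 4.3 give $\mathbb EK=p(\vartheta)-O(1/(n\ell))$. Let $\mathcal G_\vartheta$ be the event that
$$\Big|\sum_{u\ne v}K(x_{uv})-(n-1)\mathbb EK\Big|\le1/\ell\qquad\text{for every }v.$$
By Bernstein's inequality, it fails with probability at most $2n\exp(-\Omega(1/(\kappa\ell^2)))$. Since $h^3=e^{O(\ell^2)}$, the intersection $\mathcal G$ of these events has probability $1-o(1)$, by (4).

Fix $z$, $T$ and $B$. There are $e^{o(n)}$ choices of $B$. By (a)–(c), it suffices to bound the expectation of
$$\mathbf 1_{\mathcal G_\vartheta}\cdot\mathbf 1_{\text{(b)}}\cdot\prod_{e\in T}\phi_+(z(x_e))\prod_{e\notin T,\ e\cap B=\emptyset}\mathbf 1\{z(x_e)\le0\}. \tag{10}$$

Condition on the coordinates in $I$ of all the points. They determine $\mathcal G_\vartheta$, and we may assume it holds. Let $k_e$ be the conditional expectation of $\phi_+(z(x_e))$. Root the components of $T$, and expose the remaining coordinates vertex by vertex, parents first. Charge each pair's factors in (10) to its later endpoint. We may assume that (b) holds among the vertices exposed so far.

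Let $v$ have parent $v'$. If $v\in B$, its factor has conditional expectation exactly $k_{vv'}$.

Suppose $v\notin B$. The unit vectors $a_u=\hat b\odot x_u$, for earlier $u\notin B$, have mutual inner products at most $\delta^2/2$ in absolute value. At most $2\delta^{-2}$ of them satisfy $|\langle a_u,a_{v'}\rangle|>\delta$. Indeed, a suitably signed sum of $j$ such vectors shows that $j^2\delta^2\le j+j^2\delta^2/2$.

Discard these vertices, along with $v'$ and all $u$ with $K(x_{uv})=0$. This loses at most $3\delta^{-2}\kappa=o(1)$ from $\sum_uK(x_{uv})$. Let $J_-$ be the remaining vertices and let $J_+=\{v'\}$. Independent Gaussians are a proxy for the corresponding vectors. By (8), the thresholds $s_u=\vartheta(x_{uv})/\|b\|_2\ge1$ satisfy $Q(s_u)=(1+o(1))K(x_{uv})$ on $J_-$. Their total is $O(1)$ on $\mathcal G_\vartheta$.

Write $\phi_+$ as a mixture of step functions and apply Lemma 2.3. Then use Lemma 2.2 to convert the Gaussian edge factor back to $k_{vv'}$. The conditional expectation of the factor at $v$ is at most
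$$(k_{vv'}+n^{-2})\exp\Big(-\sum_{u\notin B\text{ earlier than }v}K(x_{uv})+o(1)\Big).$$
Roots are treated in the same way, with $J_+=\emptyset$ and no edge factor.

On $\mathcal G_\vartheta$, the sum of $K(x_e)$ over pairs disjoint from $B$ is at least $Np(\vartheta)-o(n)-O(|B|)=Np(\vartheta)-o(n)$. So the conditional expectation of (10) is at most
$$e^{-Np(\vartheta)+o(n)}\prod_{e\in T}(k_e+n^{-2}).$$
Finally, average over the coordinates in $I$. Since $T$ is a forest, the $k_e$ are independent. The product therefore has mean $(p')^{|T|}$, where $p'=\mathbb E\phi_+(z(y))+n^{-2}$. By Claim 4.4, $p'=p(\vartheta)+o(1/n)$, so $Np(\vartheta)=Np'+o(n)$. ∎
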